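# Expressivity of Hidden Markov Chains vs. Recurrent Neural Networks by Gaussian elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desbouvries, Petetin and Salaün characterized the covariance series produced by linear Gaussian Hidden Markov Chains (HMC), by Recurrent Neural Networks (RNN), and by a generative unified model (GUM) which contains both. Their proof imports the positive real lemma and Faurre's theory of stochastic realization. We give a short proof which assumes neither. We run Gaussian elimination on the Toeplitz matrix of the series. The part removed after $t$ steps is described by a matrix of fixed size, which increases with $t$ and is bounded. Its limit is the state covariance of the required model. This argument only uses completing a square and the convergence of bounded monotone sequences, and it needs no stability or nonsingularity assumption. It also shows that a GUM can always be taken with deterministic transitions. We finally make the HMC and RNN conditions explicit in every dimension.

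## I. Introduction

Let $(x_t)_{t\in\mathbb N}$ be a real, centered, stationary Gaussian time series. Its law is determined by the series $r_k=\operatorname{Cov}(x_t,x_{t+k})$, so generative models can be compared through the series $r=(r_k)_{k\in\mathbb N}$ they produce. This comparison was carried out for HMC and RNN by Desbouvries, Petetin and Salaün [1], after a study of the scalar case in [2].

Their main result [1, Section V-B] concerns a covariance series whose Hankel matrix has finite rank $n$, and has three parts:

- The series is realized by a GUM of dimension $n$.
- It is realized by an HMC of dimension $n$ if and only if a certain linear matrix inequality has a solution with zero off-diagonal block.
- Deterministic GUM (D-GUM) correspond to the solutions which satisfy a Riccati equation. RNN require a further rank one condition, which fails when $n>1$.

The difficult point is that the matrix inequality has a solution at all. We first recall how this is usually proved.

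### A. The realization problem

The existence of a solution is the *positive real lemma*. It is quoted in [1] from [3], along with a theorem on the set of all solutions. The classical proofs mostly follow one of two routes.

*1) Working in the frequency domain:* One turns $r$ into a rational function, factorizes the associated spectrum, and returns to a state space form. Poles on the unit circle need separate care; see [4], [5]. The factorization can be replaced by a separating hyperplane argument [6], which gives the inequality but not the Riccati equation.

*2) Working over an infinite horizon:* One defines a solution as the value of an optimization problem over sequences, and shows that this value is finite, is quadratic, and obeys the dynamic programming equation [3], [7], [8]. In the probabilistic version, one builds a stationary process indexed by $\mathbb Z$ and projects its future on the Hilbert space spanned by its whole past [9], [10].

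*3) Discussion:* Both routes go through an auxiliary object: a spectral factor, a value function or a predictor space. We work directly with the Riccati recursion which is customarily used to *compute* a solution.

This recursion is classical. It is Faurre's algorithm [11], and Gevers and Kailath [12] use it to build innovations representations of positive definite covariances. Its link with Cholesky factorization is surveyed in [13]. Two other works are close in method. Arlinskii [14] obtains a minimal solution as an increasing limit of iterated Schur complements, in a setting where one solution is known beforehand. Dritschel and Woerdeman prove the Fejér–Riesz theorem by Schur complements of a Toeplitz matrix; see [15, Section 3].

### B. Aim of this paper

Our aim is to show that this recursion proves the whole result, once it is described by inequalities alone. One block identity bounds the iterates. One comparison rule then gives their convergence, the minimality of the limit, and the Riccati equation. We never identify the iterates with filter covariances or optimal costs, we invert no Toeplitz matrix, and pivots are allowed to vanish. Our contribution is this shortened argument, not the recursion.

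The three results imported by [1] (its Proposition 1, Lemma 1 and Theorem 1) are all reproved along the way.

Section II defines the models. Section III contains the elimination argument. In Section IV we state and prove the expressivity theorem and work out the scalar case. The Appendix proves two complements on which that theorem does not depend.

## II. Linear and Gaussian latent data models

### A. Generative unified model

Following [1], a GUM of dimension $m$ is a system

$$
x_t=bh_t+v_t,\qquad h_{t+1}=ah_t+cx_t+u_t, \tag{1}
$$

with $h_t\in\mathbb R^m$ and $x_t\in\mathbb R$. The variables $h_0$, $u_t$, $v_t$ are independent, centered and Gaussian, with covariances $\eta\ge0$, $\alpha\ge0$, $\beta\ge0$ respectively. Setting $A=a+cb$, we have $h_{t+1}=Ah_t+cv_t+u_t$.

### B. Stationarity

As in [1], the covariance of $h_t$ is required to be constant:

$$
\eta=A\eta A^T+\beta cc^T+\alpha. \tag{2}
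$$

Let $G=\operatorname{Cov}(h_{t+1},x_t)=A\eta b^T+\beta c$. The observations then have the covariance series

$$
r_0=b\eta b^T+\beta,\qquad r_k=bA^{k-1}G\quad(k\ge1), \tag{3}
$$

and we say that the model *realizes* $r$. In [1] the matrix $A$ is also assumed stable. We do not need this; see Remark 1.

### C. The three submodels

As in [1, Remark 1], a GUM is

- an *HMC* if $c=0$;
- a *D-GUM* if $\alpha=0$;
- an *RNN* if $\alpha=0$ and $\eta=r_0cc^T$.

Each condition is preserved by an invertible change of coordinates $h_t\mapsto Uh_t$.

## III. Stochastic realization by elimination

To a real series $r$ we attach the Toeplitz and Hankel matrices

$$
\mathcal T=(r_{|i-j|})_{i,j\ge0},\qquad \mathcal R_\infty=(r_{i+j+1})_{i,j\ge0}.
$$

Inequalities between infinite symmetric matrices are tested on finitely supported vectors, so all sums below are finite. We call $r$ a *covariance series* if $\mathcal T\ge0$.

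### A. The deterministic step

A *triplet of size $m$* for $r$ consists of a row $H$, an $m\times m$ matrix $F$ and a column $N$ such that $r_k=HF^{k-1}N$ for all $k\ge1$. It gives the factorization

$$
\mathcal R_\infty=\mathcal O\,\mathcal C,\qquad
\mathcal O=\begin{bmatrix}H\\HF\\ \vdots\end{bmatrix},\qquad
\mathcal C=\begin{bmatrix}N&FN&\cdots\end{bmatrix}. \tag{4}
$$

By (3), a series realized in dimension $m$ therefore has $\operatorname{rank}\mathcal R_\infty\le m$.

From now on this rank is a finite number $n\ge1$. (A covariance series of rank $0$ is white noise. All four models realize it, with $\beta=r_0$ and every other parameter zero.) A triplet of size $n$ is called *minimal*, and both its factors in (4) have rank $n$. The next lemma is due to Ho and Kalman [16]; we include the standard proof.

**Lemma 1.** *A minimal triplet $(H,F,N)$ exists. If $(b,A,G)$ is another one, then $(H,F,N)=(bU^{-1},UAU^{-1},UG)$ for some invertible $U$.*

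*Proof.* Let $V$ be the column space of $\mathcal R_\infty$. Deleting the first entry of a column gives the next column, so this deletion is a linear map $F:V\to V$. Take for $H$ the map which reads the first entry, and for $N$ the first column. In any basis of $V$ this is a minimal triplet.

Let $\mathcal O'$ be the left factor in (4) for $(b,A,G)$. The columns of $\mathcal O$ and of $\mathcal O'$ are two bases of $V$, so $\mathcal O'=\mathcal OU$ with $U$ invertible. The first row gives $b=HU$, and the other rows give $\mathcal OUA=\mathcal OFU$. The first column of $\mathcal R_\infty$ is $\mathcal OUG=\mathcal ON$. It remains to cancel $\mathcal O$, which is injective. ∎

We fix an arbitrary minimal triplet $(H,F,N)$.

### B. One step of elimination

For a real number $R$, let $R^+=1/R$ if $R\neq0$, and $0^+=0$.

**Lemma 2 (completing the square).** *Let $R$ be a real number, $S$ a column and $Q$ a symmetric matrix, finite or infinite. Then $\begin{bmatrix}R&S^T\\S&Q\end{bmatrix}\ge0$ if and only if both of the following hold:*

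*(a) either $R>0$, or $R=0$ and $S=0$;*

*(b) $Q\ge R^+SS^T$.*

*Proof.* The form $Ry^2+2yS^T\xi+\xi^TQ\xi$ is bounded below in $y\in\mathbb R$ for every $\xi$ exactly when (a) holds. Its minimum over $y$ is then $\xi^T(Q-R^+SS^T)\xi$. ∎

For symmetric $n\times n$ matrices $P$ and $P'$, define

$$
M(P,P')=\begin{bmatrix}r_0&N^T\\N&P'\end{bmatrix}-\begin{bmatrix}H\\F\end{bmatrix}P\begin{bmatrix}H\\F\end{bmatrix}^T
=\begin{bmatrix}R&S^T\\S&P'-FPF^T\end{bmatrix}, \tag{5}
$$

where $R=R(P)=r_0-HPH^T$ and $S=S(P)=N-FPH^T$. Note that $M(P,P')$ decreases when $P$ increases. The solution set and the Riccati map are

$$
\mathcal P=\{P\ge0:\ M(P,P)\ge0\},\qquad \Gamma(P)=FPF^T+R^+SS^T. \tag{6}
$$

The key fact is that eliminating the first variable of $\mathcal T-\mathcal OP\mathcal O^T$ leaves a matrix of the same form, with $\Gamma(P)$ in place of $P$.

**Lemma 3.** *Suppose that $\mathcal OP\mathcal O^T\le\mathcal T$. Then $\mathcal O\,\Gamma(P)\,\mathcal O^T\le\mathcal T$, and for every symmetric $P'$,*

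$$
M(P,P')\ge0\iff P'\ge\Gamma(P). \tag{7}
$$

*Proof.* Splitting off the first index gives

$$
\mathcal T=\begin{bmatrix}r_0&(\mathcal ON)^T\\ \mathcal ON&\mathcal T\end{bmatrix},\qquad
\mathcal O=\begin{bmatrix}H\\ \mathcal OF\end{bmatrix},
$$

and therefore

$$
\mathcal T-\mathcal OP\mathcal O^T=\begin{bmatrix}R&(\mathcal OS)^T\\ \mathcal OS&\mathcal T-\mathcal OFPF^T\mathcal O^T\end{bmatrix}. \tag{8}
$$

Apply Lemma 2 to (8). Condition (b) is the first claim. Condition (a) holds for $(R,\mathcal OS)$, hence for $(R,S)$ because $\mathcal O$ is injective. Lemma 2 applied to (5) now gives (7). ∎

### C. Existence of a solution, structure of $\mathcal P$

**Proposition 1.** *If $r$ is a covariance series, then $\mathcal P$ has a least element $P_*$, and $\Gamma(P_*)=P_*$.*

*Proof.* We use the usual construction of a least fixed point. Let $P_0=0$ and $P_{t+1}=\Gamma(P_t)$. Since $\mathcal T\ge0$, Lemma 3 gives by induction

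$$
\mathcal OP_t\mathcal O^T\le\mathcal T,\qquad M(P_t,P_{t+1})\ge0. \tag{9}
$$

If $P_t\le P$, then $M(P_t,P')\ge M(P,P')$. So (7), applied at $P_t$, yields the comparison rule

$$
P_t\le P\ \text{ and }\ M(P,P')\ge0\quad\Longrightarrow\quad P_{t+1}\le P'. \tag{10}
$$

We use it three times.

*Convergence.* We have $P_1=r_0^+NN^T\ge P_0$. Rule (10) with $(P,P')=(P_{t+1},P_{t+2})$ shows by induction that $(P_t)$ is nondecreasing. Since $\mathcal O$ has rank $n$, every $\xi\in\mathbb R^n$ equals $\mathcal O^Tw$ for some finitely supported $w$, and then $\xi^TP_t\xi\le w^T\mathcal Tw$ by (9). So $\xi^TP_t\xi$ converges for every $\xi$, and by polarization $P_t$ has a limit $P_*\ge0$. Passing to the limit in (9) gives $\mathcal OP_*\mathcal O^T\le\mathcal T$ and $P_*\in\mathcal P$.

*Minimality.* Let $P\in\mathcal P$. Then $P_0\le P$, and (10) with $P'=P$ gives $P_t\le P$ for all $t$. Hence $P_*\le P$.

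*Riccati equation.* By (7) at $P_*$, we have $P_*\ge\Gamma(P_*)$ and $M(P_*,\Gamma(P_*))\ge0$. Rule (10) with $(P,P')=(P_*,\Gamma(P_*))$ gives $P_{t+1}\le\Gamma(P_*)$ for all $t$. Hence $P_*\le\Gamma(P_*)$. ∎

The next statement is Faurre's theorem [3], which is Theorem 1 of [1]. We shall only use its first sentence, which shows that (6) is the set called $\mathcal P$ in [1].

**Proposition 2.** *Every element of $\mathcal P$ is positive definite. If $r$ is a covariance series, then $\mathcal P$ is closed, convex and bounded, and has a least and a greatest element.*

*Proof.* Let $P\in\mathcal P$ and $P\xi=0$. By Lemma 2, $(R,S)$ satisfies (a) and $P\ge FPF^T+R^+SS^T$. Hence $PF^T\xi=0$ and $S^T\xi=0$, and so $N^T\xi=0$. The kernel of $P$ is thus invariant under $F^T$ and orthogonal to $N$. It follows that $\xi^T\mathcal C=0$, so $\xi=0$.

The least element is given by Proposition 1. The other claims are proved in Appendix A. ∎

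## IV. Expressivity of the four models

### A. From $\mathcal P$ to the parameters

**Lemma 4.** *Up to a change of coordinates, the GUM of dimension $n$ which realize $r$ are exactly those given by*

$$
\eta=P,\quad b=H,\quad a=F-cH,\quad \beta=R(P),\quad \alpha=P-\Gamma(P), \tag{11}
$$

*where $P\in\mathcal P$ and $c$ solves $R(P)\,c=S(P)$. Such a $c$ exists for every $P\in\mathcal P$.*

*Proof.* By (3) and Lemma 1, we may choose coordinates in which $(b,A,G)=(H,F,N)$. With $b=H$, $A=F$ and $\eta=P$, the requirements $r_0=b\eta b^T+\beta$, $G=N$ and (2) become

$$
\beta=R,\qquad \beta c=S,\qquad \alpha=P-FPF^T-\beta cc^T. \tag{12}
$$

The first two equations give $\beta cc^T=R^+SS^T$. By Lemma 2, system (12) has a solution with $\beta\ge0$ and $\alpha\ge0$ exactly when $M(P,P)\ge0$. Conversely, every such solution satisfies (2) and (3). ∎

### B. Comparison of the models

**Theorem 1.** *Let $r$ be a real series whose Hankel matrix has finite rank $n\ge1$, and let $(H,F,N)$ be any minimal triplet.*

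*(i) The following are equivalent: $r$ is a covariance series; $\mathcal P\ne\emptyset$; a GUM of dimension $n$ realizes $r$.*

*Assume now that these conditions hold.*

*(ii) An HMC of dimension $n$ realizes $r$ if and only if some $P>0$ satisfies*

$$
N=FPH^T,\qquad P-FPF^T\ge0,\qquad r_0-HPH^T\ge0. \tag{13}
$$

*(iii) The D-GUM of dimension $n$ which realize $r$ correspond, through (11), to the $P\in\mathcal P$ such that*

$$
P=FPF^T+R^+SS^T. \tag{14}
$$

*Such a $P$ always exists.*

*(iv) An RNN of dimension $n$ realizes $r$ if and only if some $P\in\mathcal P$ satisfies both (14) and $P=r_0cc^T$ for a solution $c$ of $Rc=S$. When $R\neq0$, the latter condition reads*

$$
P=r_0R^{-2}SS^T. \tag{15}
$$

*(v) An RNN, of whatever dimension, realizes $r$ if and only if $n=1$ and*

$$
r_1=r_0F\qquad\text{or}\qquad r_1=r_0F(2F^2-1). \tag{16}
$$

Part (i) contains the positive real lemma and the GUM statement of [1]. Part (ii) is Proposition 2 of [1]. Parts (iii)–(v) contain its Proposition 3 and the exclusion of RNN for $n>1$. In [1], the last sentence of (iii) and the curves (16) are obtained for scalar states.

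*Proof.*

*1) GUM.* A covariance series has $\mathcal P\neq\emptyset$ by Proposition 1. An element of $\mathcal P$ gives a GUM by Lemma 4. If a GUM realizes $r$, then $\mathcal T$ is the covariance matrix of its observations, so $\mathcal T\ge0$.

*2) HMC.* In Lemma 4 one can take $c=0$ exactly when $S=0$. Then $M(P,P)$ is block diagonal, and its two blocks give the inequalities in (13). Proposition 2 gives $P>0$.

*3) D-GUM and RNN.* Writing $\alpha=0$ and $\eta=r_0cc^T$ in (11) gives the criteria in (iii) and (iv). The matrix $P_*$ of Proposition 1 solves (14).

For (v), note that $|r_k|\le r_0$ for all $k$, so $r_0>0$. Consider an RNN of any dimension realizing $r$, and let $\kappa=bc$. Since $\eta=r_0cc^T$, equation (3) gives $\beta=r_0(1-\kappa^2)$, and (2) reduces to

$$
(Ac)(Ac)^T=(\kappa c)(\kappa c)^T.
$$

Hence $Ac=\lambda c$ with $\lambda=\pm\kappa$, and (3) gives

$$
r_k=r_0\,\kappa\,(1-\kappa^2+\kappa\lambda)\,\lambda^{k-1}\qquad(k\ge1).
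$$

So $n=1$ and $F=\lambda$, and the cases $\kappa=F$ and $\kappa=-F$ are the two equations in (16).

Conversely, let $n=1$ and assume (16). Then $|F|\le1$, because $r_1\neq0$ and $r_k=r_1F^{k-1}$ is bounded. Take $c=F$ in the first case and $c=-F$ in the second, with

$$
b=1,\quad a=F-c,\quad \alpha=0,\quad \beta=r_0(1-F^2),\quad \eta=r_0F^2.
$$

This is an RNN satisfying (2) and (3). ∎

*Remark 1 (stability).* We have $\mathcal OF^k\mathcal C=(r_{i+j+k+1})_{i,j\ge0}$, and $\mathcal O$, $\mathcal C$ have rank $n$. So $F^k\to0$ if and only if $r_k\to0$. Requiring a stable $A$, as in [1], thus amounts to restricting Theorem 1 to series which tend to zero. For these series, every $P\in\mathcal P$ satisfying (14) has $R>0$: otherwise $P=F^kP(F^k)^T\to0$, against $P>0$. So $R^+=R^{-1}$, and (14), (15) are exactly the equations of [1].

*Remark 2 (initialization of the RNN).* The constraint $\eta=r_0cc^T$ comes from a network started at $h_0=0$, with $x_0$ drawn with variance $r_0$ and $h_1=cx_0$. Under (iv), $h_1$ has covariance $\eta$, so the output $(x_t)_{t\ge1}$ of this network has covariance series $r$.

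The initial sample $x_0$ can be included precisely when $r_1=r_0F$. In that case the model above has $a=0$, so it already satisfies $h_1=cx_0$. Conversely, stationarity from time $0$ gives

$$
\operatorname{Var}(x_2\mid x_0,x_1)=\beta=\operatorname{Var}(x_1\mid x_0)=\operatorname{Var}(x_2\mid x_1).
$$

Then $x_2-(r_1/r_0)x_1$ is uncorrelated with $x_0$. So $r_0r_2=r_1^2$, that is, $r_1=r_0F$.

The unknown $P$ can also be removed from the HMC condition. The proof is in Appendix B.

**Proposition 3.** *Let $r$ be a covariance series of Hankel rank $n\geq 1$. An HMC of dimension $n$ realizes $r$ if and only if $F$ is invertible, the number $\rho=HF^{-1}N$ is at most $r_0$, and $(\rho,r_1,r_2,\dots)$ is a covariance series. An HMC of dimension $n+1$ always realizes $r$.*

### C. A worked example (series of rank one)

We recover the scalar results of [1], [2]. Let $n=1$, and choose the triplet with $H=1$ and $N=r_1\ne0$.

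*1) The set $\mathcal P$:* In the basis $(1+F,-1)$, $(1-F,1)$ of $\mathbb R^2$, the quadratic form $M(P,P)$ has the matrix

$$
\begin{bmatrix}D_+&E-2P\\E-2P&D_-\end{bmatrix},\qquad
\begin{aligned}D_\pm&=(1\pm F)\bigl(r_0(1\pm F)\mp2r_1\bigr),\\ E&=r_0(1-F^2)+2Fr_1.\end{aligned}
$$

So $M(P,P)\ge0$ if and only if $D_\pm\ge0$ and $|2P-E|\le\sqrt{D_+D_-}$.

By (5), $M(P,P)\ge0$ also implies $(1-F^2)P\ge0$. If $|F|>1$, this excludes $P>0$, so $\mathcal P$ is empty. If $|F|<1$, it makes $P\ge0$ automatic. If $|F|=1$, the only candidate is $P=Fr_1$, which lies in $\mathcal P$ when $0\le Fr_1\le r_0$. In all cases, $r$ is a covariance series if and only if

$$
|F|\le1\quad\text{and}\quad \frac{r_0(F-1)}2\le r_1\le\frac{r_0(F+1)}2. \tag{17}
$$

The set $\mathcal P$ is then the interval with endpoints $\bigl(E\pm\sqrt{D_+D_-}\bigr)/2$.

*2) The four models:* GUM and D-GUM realize all the series in the parallelogram (17). By (13), HMC of dimension one realize those with $F\ne0$ and $0<r_1/F\le r_0$. RNN realize those on the two curves (16).

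## V. Conclusion

We have proved the expressivity results of [1] without assuming any stochastic realization theory. Identity (8) bounds the Riccati iterates by the Toeplitz matrix itself, and rule (10) shows that they converge to the least element of $\mathcal P$. The conditions for each model are then read from the three equations (12). In the stationary linear Gaussian setting with scalar observations, deterministic transitions lose no expressivity, an HMC needs at most one extra dimension, and the initial condition of the RNN confines it to series of rank at most one.

## Appendix

### A. End of the proof of Proposition 2

The set $\mathcal P$ is closed and convex because $M(P,P)$ is affine in $P$. For the greatest element we use the classical duality between forward and backward models (see [3], [10]).

The triplet $(N^T,F^T,H^T)$ is also minimal for $r$. Let $\bar M$ and $\bar{\mathcal P}$ be defined from it as in (5) and (6). For $P>0$, consider

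$$
W=\begin{bmatrix}r_0&N^T&H\\N&P&F\\H^T&F^T&P^{-1}\end{bmatrix}.
$$

The Schur complement of the block $P^{-1}$ is $M(P,P)$, and that of the block $P$ is $\bar M(P^{-1},P^{-1})$. Both blocks are positive definite, so each complement is positive semidefinite exactly when $W$ is.

All elements of $\mathcal P$ and $\bar{\mathcal P}$ are positive definite. Hence $P\mapsto P^{-1}$ is a bijection from $\mathcal P$ onto $\bar{\mathcal P}$, and it reverses the order. By Proposition 1, $\bar{\mathcal P}$ has a least element. Its inverse is the greatest element of $\mathcal P$, and in particular $\mathcal P$ is bounded. ∎

### B. Proof of Proposition 3

The construction below is the familiar passage from a predictor to a filter. See [17] for a general study of models with and without observation noise.

Suppose that (13) holds. Then every column of $\mathcal C$ lies in the range of $F$, so $F$ is invertible and $\rho=HPH^T\le r_0$. Setting $\beta=0$ in the HMC produces the series $(\rho,r_1,r_2,\dots)$, which is therefore a covariance series.

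Conversely, apply Theorem 1(iii) to the series $(\rho,r_1,r_2,\dots)$, which has the same minimal triplet as $r$. By (12) we obtain $P\ge0$, $\beta\ge0$ and $c$ such that

$$
\beta=\rho-HPH^T,\qquad \beta c=N-FPH^T,\qquad P=FPF^T+\beta cc^T.
$$

Let $d=F^{-1}c$. Then $\beta d=F^{-1}N-PH^T$, and multiplying by $H$ gives $\beta Hd=\beta$. The matrix $\tilde P=P+\beta dd^T$ therefore satisfies

$$
F\tilde PF^T=P\le\tilde P,\qquad \tilde PH^T=PH^T+\beta d=F^{-1}N,\qquad H\tilde PH^T=\rho\le r_0.
$$

Moreover $\tilde P\ge P>0$ by Proposition 2. So $\tilde P$ solves (13).

Finally, take any GUM of dimension $n$ realizing $r$, and use $(v_t,h_t)$ as the state. The equations $h_{t+1}=Ah_t+cv_t+u_t$ and $x_t=v_t+bh_t$ describe an HMC of dimension $n+1$, with state noise $(v_{t+1},u_t)$ and no observation noise. ∎
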